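\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\begin{document}
\title{Max-Min and Bounded Space Bin Packing\\ from Several Sorted Piles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A max-min algorithm for bin packing sorts the items into one pile and takes
them only from its two ends. Fujiwara, Atsumi, and Yamamoto showed that, with
a bounded number of open bins, its asymptotic approximation ratio is at least
$7/6$. We ask how fast the best ratio tends to one if the algorithm may
inspect the sorted sequence and split it into $d$ sorted piles before packing.
If the piles must be consecutive blocks, the ratio lies between
$1+\frac{1}{32d}$ and $1+O(\frac{\log d}{d})$. Our main result is that, if the
piles may be arbitrary subsequences, the best ratio is $1+d^{-2+o(1)}$. The
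upper bound needs only one open bin and only the large end of each pile. The
lower bound allows both ends, any constant number of open bins, and full
knowledge of the input. For a fixed cardinality constraint $k$, we obtain the
tight bounds $1+\Theta(1/d)$ for consecutive blocks ($k\ge3$) and
$1+\Theta(1/d^2)$ for arbitrary piles accessed only at their large ends
($k\ge2$).
\end{abstract}

\section{Introduction}

In the bin packing problem, items with sizes in $(0,1]$ have to be placed into
as few unit bins as possible. Zhu's algorithm $MM$~\cite{Zhu16} sorts the
items and fills one bin at a time, first from the large end of the sequence
(the \emph{head}) and then from the small end (the \emph{tail}). Fujiwara,
Atsumi, and Yamamoto~\cite{FAY25} introduced the class of \emph{max-min}
algorithms, which access the sorted sequence only at these two ends. They
studied it under the \emph{$B$-bounded space} restriction, in which at most
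$B$ bins are open at a time and a closed bin receives no further items. For
constant $B$, the head alone gives a best ratio of about $1.69$. Adding the
tail improves this to at most $3/2$, but not below $7/6$.

Thus a second point of access to the sorted items helps, and two are not
enough. How many are needed to come within a factor $1+\varepsilon$ of the
optimum? And when there are many, does it still matter that the smallest items
can be reached?

We formalize these questions as follows. A \emph{$d$-pile} algorithm sorts the
items and distributes them among at most $d$ piles, each kept in
non-increasing order. In every subsequent step it removes the head or the tail
of a pile and packs that item immediately. We call it a \emph{cutting}
algorithm if the piles must be consecutive blocks of the sorted sequence, and
a \emph{dealing} algorithm if they may be arbitrary subsequences. It is
\emph{head-only} if it never uses a tail. We say \emph{max-min} to stress that
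both ends are allowed.

For $d=1$, these are the access rules of the pre-sorted online algorithms and
the max-min algorithms of~\cite{FAY25}. There is one difference: we let the
algorithm inspect the sorted sequence while forming the piles, and remember
what it sees. We therefore measure the cost of restricted access, and not of
missing information.

Write $ALG(I)$ and $OPT(I)$ for the numbers of bins used by an algorithm and
by an optimal packing. The \emph{asymptotic approximation ratio} is
\[
R_{ALG}=\lim_{m\to\infty}\sup\{ALG(I)/OPT(I) : OPT(I)\ge m\},
\]
and we call $R_{ALG}-1$ the \emph{excess}. In the \emph{$k$-cardinality
constrained} problem a bin may hold at most $k$ items, and $OPT$ is replaced
by the constrained optimum $OPT_k$. The problem without this constraint is
called \emph{classic}.

\begin{table}[t]
\caption{Bounds on the best possible excess of $d$-pile bounded space
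algorithms, for large $d$. Every upper bound is attained by a head-only
1-bounded space algorithm. In the last row, $\delta>0$ is arbitrary and
fixed.}
\label{tab}
\centering\small
\begin{tabular}{c|l|ll}
problem & type & lower bound & upper bound\\ \hline\hline
classic & cutting, max-min & $1/(32d)$, Thm.~\ref{t:cut}
  & $O(d^{-1}\log d)$, Thm.~\ref{t:up}\\
 & dealing, head-only & $1/(32d^2)$, Thm.~\ref{t:head}
  & $O(d^{-2}\log^3 d)$, Thm.~\ref{t:up}\\
 & dealing, max-min & $d^{-2-o(1)}$, Thm.~\ref{t:main}
  & $O(d^{-2}\log^3 d)$, Thm.~\ref{t:up}\\ \hline
$k\ge3$ & cutting, max-min & $1/(32d)$, Thm.~\ref{t:ktight}
  & $k/d$, Thm.~\ref{t:kup}\\
$k\ge2$ & dealing, head-only & $1/(32d^2)$, Thm.~\ref{t:ktight}
  & $32k^3/d^2$, Thm.~\ref{t:kup}\\
$k\ge3$ & dealing, max-min & $d^{-4-o(1)}$, Thm.~\ref{t:three}
  & $32k^3/d^2$, Thm.~\ref{t:kup}\\
$k\ge k_\delta$ & dealing, max-min & $d^{-2-\delta}$, Thm.~\ref{t:main}
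  & $32k^3/d^2$, Thm.~\ref{t:kup}
\end{tabular}
\end{table}

\subsection{Our Contribution}

Table~\ref{tab} summarizes the results. Each lower bound uses item sequences
that do not depend on the algorithm, and holds for every constant $B$.

(I) For the classic problem, we prove that the best possible excess of $d$-pile
dealing max-min bounded space algorithms is
\[
d^{-2+o(1)}
\]
(Theorems~\ref{t:up} and~\ref{t:main}). The best possible excess of cutting
algorithms is $d^{-1+o(1)}$ (Theorems~\ref{t:up} and~\ref{t:cut}). Hence ratio
$1+\varepsilon$ takes $\varepsilon^{-1/2+o(1)}$ dealt piles, or
$\varepsilon^{-1+o(1)}$ cut piles. Neither the tails nor additional open bins
change these exponents.

The first result can also be stated without piles. Every instance has an
ordering, formed by interleaving
$O(\varepsilon^{-1/2}\log^{3/2}\frac1\varepsilon)$ non-increasing
subsequences, on which Next Fit uses at most
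$(1+\varepsilon)OPT+O_\varepsilon(1)$ bins. The exponent $1/2$ cannot be
lowered, even if non-decreasing subsequences are allowed as well.

Theorem~\ref{t:main} is the main technical contribution. The simple instances
that defeat head-only algorithms are packed optimally by $MM$. To defeat
max-min algorithms, we use average-free sets to restrict the ways in which a
bin can be filled exactly. We then scramble the digits of the sizes, so that
no ordering of these full bins is close to monotone in all of its items.

(II) For each fixed $k$, the logarithmic factors disappear. The best possible
excess is $\Theta(1/d)$ for cutting algorithms when $k\ge3$, and
$\Theta(1/d^2)$ for head-only dealing algorithms when $k\ge2$
(Theorem~\ref{t:ktight}). For max-min dealing algorithms, one pile gives an
optimal packing when $k=2$~\cite{FAY25}. We show that for every $k\ge3$ the
excess is at least $d^{-4-o(1)}$ (Theorem~\ref{t:three}), and that the
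exponent tends to $2$ as $k$ grows. We do not determine it for an individual
$k\ge3$.

\subsection{Previous Results}

(I) The closest work is~\cite{FAY25}, which treats a single pile. It proves
$R_{MM}\le3/2$, with lower bounds of $5/4$ for max-min 1-bounded space
algorithms and $7/6$ for max-min bounded space algorithms. It also shows that
the ratio $1.69\ldots$ of Next Fit Decreasing~\cite{BC81} is optimal with head
access and bounded space. This is the constant that Lee and Lee~\cite{LL85}
found for online bounded space algorithms. We know of no earlier study of the
ratio as a function of the number of sorted piles.

The grouping methods of Fernandez de la Vega and Lueker~\cite{FL81} and of
Karmarkar and Karp~\cite{KK82} reduce the large items to
$O(\varepsilon^{-1}\log\varepsilon^{-1})$ distinct sizes; see also~\cite{CV19}.
Giving each size its own pile yields excess $O(d^{-1}\log d)$. Our upper
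bounds for \emph{cutting} are thus consequences of known methods, included for
comparison.

(II) Our other proofs also borrow tools. The exchange argument in
Lemma~\ref{l:sparse} is that of Eisenbrand and Shmonin~\cite{ES06}, applied to
rounded dual prices. Lemma~\ref{l:deal} and Theorem~\ref{t:head} use standard
arguments around the Erd\H{o}s--Szekeres theorem~\cite{ES35} and sorting with
queues (see~\cite{K22}). Queue layouts of graphs show a similar square root
law, with an upper bound from a random order~\cite{DW04} and a lower bound
from counting~\cite{Woo08}. There the graph is prescribed, whereas our
algorithms may choose any nearly optimal packing.

Average-free sets go back to Behrend~\cite{Beh46}. They have been used to
force consistent choices in hardness reductions for bin packing and subset
sum~\cite{JKMS13,ABHS22}. Lemma~\ref{l:spread} builds a kind of disperser one
digit at a time, in the spirit of block-wise randomness
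extraction~\cite{NZ96}.

\section{The Classic Bin Packing Problem}

An input is a sequence $I$ of sizes in $(0,1]$, which we assume to be sorted
in non-increasing order. A bin is \emph{full} if its items have total size
exactly $1$. The theorems in this section are inequalities between $ALG(I)$
and $OPT(I)$, and the coefficient of $OPT(I)$ gives the bound on $R_{ALG}$.

\subsection{Head-Only 1-Bounded Space Algorithms}

Fix an integer $L\ge2$ and put $E=2^L$. An item is \emph{large} if its size
exceeds $1/E$, and \emph{small} otherwise. We start with the usual geometric
grouping.

\begin{lemma}[cf.~\cite{KK82}]\label{l:group}
The large items of $I$ can be cut into $q\le3LE$ consecutive groups with the
following property. If $I'$ consists of the large items, each rounded up to
the largest size in its group, then $OPT(I')\le(1+\frac1E)OPT(I)+L$.
\end{lemma}

\begin{proof}
Let $S\le OPT(I)$ be the total size of the large items, and assume $S>0$. For
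$0\le i<L$, let $n_i$ items have sizes in $(2^{-i-1},2^{-i}]$. Cut them,
starting from the largest, into groups of $m_i=\lceil 2^iS/(LE)\rceil$ items,
the last group possibly being shorter. Since $\sum_i n_i2^{-i}\le2S$, there
are at most $\sum_i(n_i/m_i+1)\le2LE+L$ groups.

In each range, the rounded items of every group but the first can take the
places of the original items of the preceding group in an optimal packing. The
first group fits into $\lceil m_i/2^i\rceil\le S/(LE)+1$ extra bins. Summing
over the $L$ ranges gives the bound.
\end{proof}

Number the groups $1,\dots,q$ from the head to the tail. Let $u$ be the vector
of their rounded sizes and $b$ the vector of their cardinalities. A
\emph{pattern} is a vector $\pi\in\mathbb Z_{\ge0}^q$ with $u\cdot\pi\le1$.
Its \emph{width} is the number of its nonzero entries. A \emph{plan} is a set
of at most $q$ patterns with positive integer multiplicities $z_\pi$ such that
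$\sum z_\pi\pi\ge b$. It describes $\sum z_\pi$ bins, where a bin of pattern
$\pi$ has $\pi_i$ slots for items of group $i$.

\begin{lemma}\label{l:sparse}
There is a plan with at most $(1+\frac1E)OPT(I')+q$ bins in which every
pattern has width less than $4L$.
\end{lemma}

\begin{proof}
Consider the linear program that minimizes $\sum z_\pi$ subject to
$\sum z_\pi\pi\ge b$ and $z\ge0$, over the patterns of width less than $4L$.
Let $y\ge0$ be an optimal dual solution. Unit vectors are patterns, so
$y_i\le1$. Round each $y_i$ down to a multiple $y'_i$ of $E^{-2}$. Among
\emph{all} patterns choose $\pi^*$ that maximizes $y'\cdot\pi$, subject to
this minimizes $u\cdot\pi$, and subject to both is lexicographically largest.

Suppose that $\pi^*$ has width at least $4L$, and fix $4L$ indices at which it
is nonzero. These have $E^4$ subsets, whose $y'$-sums take at most
$4LE^2+1<E^4$ values. Two subsets therefore have the same sum. The difference
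$\Delta\ne0$ of their indicator vectors satisfies $y'\cdot\Delta=0$ and
$\pi^*\pm\Delta\ge0$. After possibly changing its sign, either
$u\cdot\Delta<0$, or $u\cdot\Delta=0$ and $\Delta$ is lexicographically
positive. Then $\pi^*+\Delta$ contradicts the choice of $\pi^*$.

Hence $\pi^*$ has width less than $4L$, and $y\cdot\pi^*\le1$. Every pattern
$\pi$ has fewer than $E$ slots, so
\[
y\cdot\pi\le y'\cdot\pi+\tfrac1E\le y'\cdot\pi^*+\tfrac1E\le1+\tfrac1E .
\]
Summing over the bins of an optimal packing of $I'$, we see that the value
$y\cdot b$ of the program is at most $(1+\frac1E)OPT(I')$. A basic optimal
solution has at most $q$ nonzero variables, and we round them up.
\end{proof}

Any plan can be carried out with one pile per group. The next lemma shows that
many groups can share a pile if the bins are filled in a suitable order.

\begin{lemma}\label{l:deal}
Consider $q$ consecutive groups and a plan whose patterns have width at most
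$\sigma$. The items of these groups can be dealt into at most $4\sigma\sqrt q$
sorted piles so that the bins of the plan can be filled one after another from
the heads.
\end{lemma}

\begin{proof}
For a pattern $\pi$ of width at least $i$, let $\gamma_i(\pi)$ be the index of
its $i$-th nonzero entry. Put $\ell=\lceil4\sqrt q\rceil$ and order the
patterns of the plan uniformly at random. For a fixed $i$, the probability
that $\gamma_i$ strictly decreases along some subsequence of $\ell$ patterns
is at most
\[
\binom q\ell\frac1{\ell!}\le\Bigl(\frac{e^2q}{\ell^2}\Bigr)^{\ell}
\le2^{-\ell}.
\]
There are at most $q<2^\ell$ relevant values of $i$. We can therefore fix an
order in which this happens for no $i$.

Let $\lambda_i(\pi)\le\ell-1$ be the greatest length of a subsequence that ends
at $\pi$ and along which $\gamma_i$ strictly decreases. Along the patterns
with a given value of $\lambda_i$, the index $\gamma_i$ is non-decreasing.

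List the bins pattern by pattern in the chosen order. Hand out the items of
each group, largest first, to the slots for that group in the order of this
list. Surplus slots stay empty. An item of group $\gamma_i(\pi)$ that is given
to a bin of pattern $\pi$ is dealt to the pile named $(i,\lambda_i(\pi))$.
There are at most $\sigma(\ell-1)\le4\sigma\sqrt q$ piles. The items of a pile
are requested in non-decreasing order of group index, and largest first within
a group. So each item is at the head of its pile when it is requested.
\end{proof}

Choosing the largest $L$ that $d$ piles permit, the following theorem gives
excess $O(d^{-1}\log d)$ for cutting and $O(d^{-2}\log^3d)$ for dealing.

\begin{theorem}\label{t:up}
For every integer $L\ge2$ there are a cutting algorithm with at most
$3L2^L+1$ piles and a dealing algorithm with at most $28L^{3/2}2^{L/2}$ piles,
both head-only and 1-bounded space, such that for all $I$,
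\[
ALG(I)\le(1+3\cdot2^{-L})\,OPT(I)+4L2^L .
\]
\end{theorem}

\begin{proof}
Compute the groups of Lemma~\ref{l:group} and the plan of
Lemma~\ref{l:sparse}. The small items form one pile. The cutting algorithm
makes each group a pile. The dealing algorithm uses Lemma~\ref{l:deal}, and so
has at most $4(4L-1)\sqrt{3LE}+1\le28L^{3/2}\sqrt E$ piles.

Both algorithms fill the bins of the plan one at a time. Before closing a bin,
they add the head of the pile of small items for as long as it fits. Small
items that remain at the end are packed into new bins by Next Fit.

(i) If no new bin is needed, then
\[
ALG(I)\le(1+\tfrac1E)\bigl((1+\tfrac1E)OPT(I)+L\bigr)+3LE
\le(1+\tfrac3E)OPT(I)+4LE .
\]

(ii) Otherwise every bin but the last is filled above $1-\frac1E$. Hence
$ALG(I)\le(1+\frac2E)OPT(I)+1$.
\end{proof}

For fixed $L$, the linear program and the set of orders to be searched have
constant size, so both algorithms take linear time after sorting. While
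packing, they need only the plan, a counter for each group, and the heads of
the piles.

\subsection{A Lower Bound for Cutting Algorithms}

The following notions are used in all our lower bounds. A run of a $d$-pile
algorithm has $2d$ \emph{ends}. Before each step, an end \emph{shows} the size
of the item located there, or nothing if its pile is empty. A \emph{phase} is
a maximal sequence of consecutive steps over which no end changes what it
shows. A bin is \emph{steady} if it receives all its items within one phase.

\begin{lemma}\label{l:steady}
If $I$ has $t$ distinct sizes, then in every run of a $d$-pile $B$-bounded
space algorithm on $I$, at most $2dtB$ bins are not steady.
\end{lemma}

\begin{proof}
A head shows non-increasing sizes, and a tail non-decreasing sizes, until the
pile is empty. Thus each end changes at most $t$ times, and there are at most
$2dt$ boundaries between phases. A bin that is not steady is open at one of
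these boundaries.
\end{proof}

The next theorem gives excess at least $\frac1{32d}$ for cutting. The idea is
that two adjacent sizes can seldom be shown at the same time.

\begin{theorem}\label{t:cut}
For all positive integers $d$ and $N$ there is a sequence $I$ with
$OPT(I)=OPT_3(I)=2dN$ such that every $d$-pile cutting max-min $B$-bounded
space algorithm satisfies
\[
ALG(I)\ge\Bigl(1+\frac1{32d}\Bigr)OPT(I)-d^2B .
\]
\end{theorem}

\begin{proof}
Let $\eta=4^{-2d}/100$. For each \emph{level} $j=1,\dots,2d$, take $N$ items
of each of the sizes
\[
a_j=\tfrac35-3\cdot4^j\eta,\qquad x_j=\tfrac15+2\cdot4^j\eta,\qquad
y_j=\tfrac15+4^j\eta .
\]
Since $a_j+x_j+y_j=1$, the optimum is $2dN$. Call the items of sizes $x_j$ and
$y_j$ \emph{light}. A bin holds at most one item that is not light, and at
most four light items. A bin with an $a_j$-item holds at most two light items.
If it holds two, then both have level at most $j$, and they are not both of
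size $x_j$.

As $y_1<x_1<y_2<x_2<\cdots$, the light items of each level are consecutive in
$I$. For at most $d-1$ levels they lie in more than one pile. Suppose that the
light items of level $j$ lie in one pile, and that $x_j$ and $y_j$ are shown
at the same time. Then everything that remains in this pile is a light item of
level $j$. This can happen for at most one level per pile. Hence there is a
level $i$ for which $x_i$ and $y_i$ are never shown together. By
Lemma~\ref{l:steady}, at most $12d^2B$ bins contain both of these sizes.

Assign weights to the items as follows:
\[
\begin{array}{c|ccc}
 & a_j & x_j & y_j\\ \hline
j<i & 12&2&2\\
j=i & 10&4&3\\
j>i & 8&4&4
\end{array}
\]
By the restrictions in the first paragraph, every bin has weight at most $16$,
except that a bin $\{a_i,x_i,y_i\}$ has weight $17$. The total weight is
$32dN+N$. Therefore $16\,ALG(I)+12d^2B\ge32dN+N$, which implies the claim.
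\end{proof}

\subsection{Lower Bounds for Dealing Algorithms}

A \emph{$(\nu,M)$-rigid family} is a non-empty family $V$ of pairwise disjoint
sets of $\nu$ sizes each, called \emph{bundles}, such that:
\begin{itemize}
\item all the sizes are multiples of $1/M$ in $(0,1]$, where $M$ is an
  integer;
\item no $\nu+1$ items of these sizes fit into a bin;
\item a multiset of these sizes has sum $1$ if and only if it is a bundle.
\end{itemize}
Let $I(V,N)$ consist of $N$ items of each of these sizes. Then
$OPT=OPT_\nu=|V|N$ for this sequence. In a run on $I(V,N)$, a bundle is
\emph{realized} if it is the content of some steady bin.

\begin{lemma}\label{l:rigid}
Consider a run of a $d$-pile $B$-bounded space algorithm on $I=I(V,N)$, where
$V$ is $(\nu,M)$-rigid.

(A) The realized bundles can be ordered, and each of their sizes assigned to
an end used by the algorithm, so that along this order the sizes assigned to
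any one head strictly decrease and those assigned to any one tail strictly
increase.

(B) If at most $|V|/2$ bundles are realized, then
$ALG(I)\ge(1+\frac1{2M})OPT(I)-2dB$.
\end{lemma}

\begin{proof}
(A) Choose one steady bin for each realized bundle. Order the bundles by the
phases of these bins, breaking ties arbitrarily. Assign each size to the end
from which the item in the chosen bin was taken. An end supplies only one size
in a phase, so the sizes assigned to it come from different phases. The claim
follows because the sizes shown by an end are monotone in time.

(B) At least $\nu|V|N/2$ items belong to unrealized bundles, and they occupy
at least $|V|N/2$ bins. None of these bins is both steady and full. There are
$\nu|V|\le M$ distinct sizes, so by Lemma~\ref{l:steady} at least
$|V|N/2-2dMB$ bins are not full. Each of them has free space at least $1/M$.
Finally, $ALG(I)$ equals the total size $|V|N$ plus the total free space.
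\end{proof}

\subsubsection{A Lower Bound for Head-Only Algorithms}

Without tails, complementary pairs already force excess $\frac1{32d^2}$.

\begin{theorem}\label{t:head}
For all positive integers $d$ and $N$ there is a sequence $I$ with
$OPT(I)=OPT_2(I)=2d^2N$ such that every $d$-pile dealing head-only $B$-bounded
space algorithm satisfies
\[
ALG(I)\ge\Bigl(1+\frac1{32d^2}\Bigr)OPT(I)-2dB .
\]
\end{theorem}

\begin{proof}
Let $M=16d^2$. The bundles $\{\frac12+\frac iM,\frac12-\frac iM\}$ for
$1\le i\le2d^2$ form a $(2,M)$-rigid family. Lemma~\ref{l:rigid}(A) gives each
realized bundle an ordered pair of heads, for its larger and its smaller size.
If two bundles had the same pair, both sizes would decrease from the earlier
bundle to the later one, although both bundles have sum $1$. Hence at most
$d^2$ bundles are realized, and Lemma~\ref{l:rigid}(B) applies.
\end{proof}

\subsubsection{A Lower Bound for Max-Min Algorithms}

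To obtain the exponent $2$ with tails, we need a rigid family of about $d^2$
bundles that cannot be ordered as in Lemma~\ref{l:rigid}(A). Its denominator
$M$ must be hardly larger than the number of bundles. We first describe a
large class of families with such a small denominator, and then choose one of
them.

Write $[p]=\{0,\dots,p-1\}$ and fix $K\ge2$. Let $A_p$ be a largest subset of
$[p]$ in which
\begin{equation}\label{e:avg}
b_1+\dots+b_K=Kb_0\quad\text{implies}\quad b_1=\dots=b_K=b_0 .
\end{equation}
Behrend's construction~\cite{Beh46} gives $|A_p|=p^{1-o(1)}$ as $p\to\infty$.
To recall it, fix $m\ge3$ and let $t=\lfloor p^{1/m}/K\rfloor$. Consider the
$t^m$ numbers that have $m$ digits in base $Kt$, all smaller than $t$. At
least $t^{m-2}/m$ of them have the same sum of squared digits. Adding $K$ of
these causes no carry, so they satisfy~\eqref{e:avg} by strict convexity. Thus
$|A_p|=\Omega(p^{1-2/m})$ for every fixed $m$.

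Fix also $r\ge2$. A map $x:[p]^r\to[2p]^r$ is \emph{triangular} if
\[
x(v)_\ell=v_\ell+f_\ell(v_1,\dots,v_{\ell-1})\qquad(1\le\ell\le r)
\]
for some functions $f_\ell$ with values in $[p]$. Put $Q=2Kp$. The
\emph{value} of $x$ at $v$ is $X(v)=\sum_\ell x(v)_\ell Q^{\ell-1}$. Note that
the last digits of $x(v)$ are the most significant ones.

\begin{lemma}\label{l:family}
Let $x_1,\dots,x_K$ be triangular maps with values $X_1,\dots,X_K$. There is a
$(K+1,M)$-rigid family with one bundle
$\{\sigma_0(v)/M,\dots,\sigma_K(v)/M\}$ for each $v\in A_p^r$, such that
$\sigma_j(v)-X_j(v)$ is independent of $v$ for $1\le j\le K$. Here $M=cp^r$,
where $c$ depends only on $K$ and $r$.
\end{lemma}

\begin{proof}
Put $\nu=K+1$, $Z=Q^r$, $D=2\nu Z(\nu+1)^K$, and $C=\nu D$. A sum of $K$
values of triangular maps has no carry in base $Q$ and is smaller than $Z$.
Set $X_0(v)=-\sum_{j=1}^KX_j(v)$, and define
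\[
\sigma_j(v)=C+\nu Z(\nu+1)^j+X_j(v)\quad(0\le j\le K),\qquad
M=\nu C+\nu Z\sum_{j=0}^K(\nu+1)^j .
\]
Then $\sum_j\sigma_j(v)=M$, and $M$ has the stated form. Moreover,
$C<\sigma_j(v)<C+D$ and $\nu C<M<\nu C+D$. So any $\nu+1$ of the numbers
$\sigma_j(v)$ sum to more than $M$, and any $\nu-1$ sum to less than $M$.

Take $\nu$ pairs $(j,v)$, with repetitions allowed, whose numbers
$\sigma_j(v)$ sum to $M$. Let $m_j$ of them have first entry $j$. Their terms
$X_j(v)$ have a sum of absolute value less than $\nu Z$, and this sum equals
$\nu Z\sum_j(1-m_j)(\nu+1)^j$. Hence it is zero. Since $m_j\le\nu$, uniqueness
of expansions in base $\nu+1$ gives $m_j=1$ for all $j$.

Write the pairs as $(j,v^j)$. We now have
$\sum_{j=1}^KX_j(v^j)=\sum_{j=1}^KX_j(v^0)$. As there are no carries,
\[
\sum_{j=1}^Kx_j(v^j)_\ell=\sum_{j=1}^Kx_j(v^0)_\ell\qquad(1\le\ell\le r).
\]
If all the words $v^j$ agree before position $\ell$, the terms $f_\ell$ cancel
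and leave $\sum_{j=1}^Kv^j_\ell=Kv^0_\ell$. By~\eqref{e:avg} the words also
agree at position $\ell$. By induction, $v^0=v^1=\dots=v^K$.

It remains to check that the sizes are distinct. If
$\sigma_j(v)=\sigma_{j'}(v')$, replace $(j,v)$ by $(j',v')$ among the pairs
$(0,v),\dots,(K,v)$. The sum is still $M$, so the argument above gives $j'=j$
and $v'=v$.
\end{proof}

The functions $f_\ell$ in Lemma~\ref{l:family} are unrestricted. We use this
freedom to spread every large set of words over many values of the leading
digits.

\begin{lemma}\label{l:spread}
Fix $s\ge2$, and let $r=2s$ and $K=(3s^2)^s$. For all sufficiently large $p$
there are triangular maps $x_1,\dots,x_K$ with the following property. If
$h_j(v)$ denotes the last $s$ digits of $x_j(v)$, then every
$W\subseteq[p]^{2s}$ with $|W|=p^s$ satisfies
\[
\sum_{j=1}^K|h_j(W)|\ge2^{-s}p^{s-2}.
\]
\end{lemma}

\begin{proof}
(I) We first treat a single digit. Let $\kappa=3s^2$. For $c\in[\kappa]$ and
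each word $w$ over $[p]$ of length between $s$ and $2s-1$, choose
$g_c(w)\in[p]$ independently and uniformly. For $s\le\ell<2s$ and
$v\in[p]^{2s}$, write
\[
\phi_{\ell,c}(v)=v_{\ell+1}+g_c(v_1,\dots,v_\ell).
\]
We claim that the following holds with positive probability.
\begin{quote}
$(*)$ Whenever $s\le\ell<2s$ and $U\subseteq[p]^{2s}$ consists of $p$ words
with distinct prefixes of length $\ell$, some $c$ satisfies
$|\phi_{\ell,c}(U)|\ge p^{1-1/s}$.
\end{quote}
For fixed $\ell$, $U$, and $c$, the $p$ values $\phi_{\ell,c}(v)$, $v\in U$,
are independent. They all lie in a given set of fewer than $p^{1-1/s}$
integers with probability at most $p^{-p/s}$. There are $4^p$ subsets of
$[2p]$, the choices for different $c$ are independent, and there are at most
$sp^{2sp}$ pairs $(\ell,U)$. So $(*)$ fails with probability at most
\[
sp^{2sp}\bigl(4^pp^{-p/s}\bigr)^{\kappa}=s\bigl(4^\kappa p^{-s}\bigr)^p,
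\]
which is less than $1$ for large $p$. Fix functions $g_c$ that satisfy $(*)$.

(II) Identify the $K$ indices $j$ with the tuples
$(c_s,\dots,c_{2s-1})\in[\kappa]^s$, and define the triangular maps
\[
x_j(v)=\bigl(v_1,\dots,v_s,\ \phi_{s,c_s}(v),\dots,
\phi_{2s-1,c_{2s-1}}(v)\bigr).
\]
For $0\le t\le s$, the last $t$ digits of $x_j(v)$ depend only on $v$ and the
last $t$ entries of $j$. For $W\subseteq[p]^{2s}$, count the distinct strings
that these $t$ digits form as $v$ ranges over $W$. Let $F_t(W)$ be the sum of
these counts over the $\kappa^t$ choices of the entries. With
$\alpha=\frac12p^{-1/s}$, we prove by induction on $t$ that
\begin{equation}\label{e:F}
F_t(W)\ge\alpha^t\min\{|W|/p,\ p^t\}\qquad\text{for all }W\subseteq[p]^{2s}.
\end{equation}
The case $t=s$ and $|W|=p^s$ is the lemma.

Inequality~\eqref{e:F} is clear if $t=0$ or $W$ is empty. Otherwise put
$\ell=2s-t$, and divide $W$ into classes according to the prefix of length
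$\ell$.

(II-a) Suppose that some class has at least $|W|/p$ words. By triangularity,
the last $t$ digits of $x_j(v)$ determine $v$ within this class. Hence
$F_t(W)\ge|W|/p$, which implies~\eqref{e:F}.

(II-b) Otherwise every class has at most $m=\lfloor|W|/p\rfloor$ words. In
particular $m\ge1$, and so $m\ge|W|/(2p)$. List $W$ class by class, and
distribute the first $pm$ words cyclically among sets $U_1,\dots,U_m$. Each
$U_i$ consists of $p$ words from different classes.

Let $W_{c,y}=\{v\in W:\phi_{\ell,c}(v)=y\}$, and let $m_{c,y}$ be the number
of sets $U_i$ that meet $W_{c,y}$. Then $m_{c,y}\le m$ and
$m_{c,y}\le|W_{c,y}|$. Applying $(*)$ to each $U_i$ gives
$\sum_{c,y}m_{c,y}\ge mp^{1-1/s}$. Splitting the count by the first of the $t$
digits and using the induction hypothesis, we obtain
\begin{align*}
F_t(W)=\sum_{c,y}F_{t-1}(W_{c,y})
&\ge\alpha^{t-1}\sum_{c,y}\min\Bigl\{\frac{m_{c,y}}p,\ p^{t-1}\Bigr\}\\
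&\ge\alpha^{t-1}\sum_{c,y}\frac{m_{c,y}}m\,
   \min\Bigl\{\frac mp,\ p^{t-1}\Bigr\}\\
&\ge\alpha^{t-1}p^{-1/s}\min\{m,\ p^t\}
 \ \ge\ \alpha^t\min\{|W|/p,\ p^t\}.
\end{align*}
This completes the induction.
\end{proof}

We can now show that the exponent for dealing in Theorem~\ref{t:up} is best
possible, even for max-min algorithms.

\begin{theorem}\label{t:main}
For every $\delta>0$ there are integers $k_\delta$ and $d_\delta$ with the
following property. For all $d\ge d_\delta$ and $N\ge1$ there is a sequence
$I$ with $OPT(I)=OPT_{k_\delta}(I)\ge N$ such that every $d$-pile dealing
max-min $B$-bounded space algorithm satisfies
\[
ALG(I)\ge(1+d^{-2-\delta})\,OPT(I)-2dB .
\]
\end{theorem}

\begin{proof}
Fix an integer $s\ge4$ with $\frac{2s}{s-3}<2+\delta$. Put $K=(3s^2)^s$,
$k_\delta=K+1$, and $p=\lceil d^{1/(s-3)}\rceil$. All asymptotic notation in
this proof refers to $d\to\infty$ and depends only on $s$.

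Apply Lemma~\ref{l:family} to the maps of Lemma~\ref{l:spread}. This gives a
$(K+1,M)$-rigid family $V$, whose bundles we identify with the words of
$A_p^{2s}$. We have $|V|=p^{2s-o(1)}$ and $M=O(p^{2s})$. In particular,
$2M\le d^{2+\delta}$ for large $d$. Let $I=I(V,N)$. By
Lemma~\ref{l:rigid}(B), it suffices to show that no run realizes more than
half of the bundles.

Suppose that some run does. Order the realized words as in
Lemma~\ref{l:rigid}(A). Cut this order into consecutive windows
$W_1,\dots,W_T$ of $p^s$ words each, discarding a shorter remainder. Then
$p^{s-o(1)}\le T\le p^s$. We estimate
\[
\Sigma=\sum_{j=1}^K\sum_{i=1}^T|h_j(W_i)|
\]
in two ways. First, Lemma~\ref{l:spread} gives
\begin{equation}\label{e:low}
\Sigma\ge T\,2^{-s}p^{s-2}\ge p^{2s-2-o(1)}.
\end{equation}

Next fix $j\in\{1,\dots,K\}$, and identify $h_j(v)$ with the integer
$\lfloor X_j(v)/Q^s\rfloor\in[Q^s]$. The inner sum in $\Sigma$ counts the
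distinct pairs $(i,h_j(v))$ with $v\in W_i$. Divide the words into at most
$2d$ subsequences, according to the end assigned to the size $\sigma_j(v)/M$.
Along each subsequence $X_j$ is monotone, and hence so is $h_j$. The window
index $i$ is monotone as well. A subsequence therefore contributes at most
$T+Q^s\le2Q^s$ distinct pairs. Since $d\le p^{s-3}$ and $Q=2Kp$, we get
\[
\Sigma\le K\cdot2d\cdot2Q^s=O(p^{2s-3}).
\]
This contradicts~\eqref{e:low} once $d$ exceeds a bound that depends only on
$s$.
\end{proof}

\section{The $k$-Cardinality Constrained Bin Packing Problem}

In this section $k\ge2$ is fixed, and every algorithm must put at most $k$
items into each bin. The lower bounds of the previous section hold for all
runs, including those that obey this constraint. They therefore carry over
whenever $OPT_k(I)=OPT(I)$ for the sequence used.

\subsection{Head-Only 1-Bounded Space Algorithms}

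Patterns now have width at most $k$, and the small items need no separate
treatment. The next theorem gives excess at most $k/d$ for cutting. For
$d\ge4k$, the choice $q=\lfloor d^2/(16k^2)\rfloor$ gives excess at most
$32k^3/d^2$ for dealing.

\begin{theorem}\label{t:kup}
For all integers $k\ge2$ and $q\ge1$ there are a cutting algorithm with at
most $q$ piles and a dealing algorithm with at most $4k\sqrt q$ piles, both
head-only, 1-bounded space, and $k$-cardinality constrained, such that for all
$I$,
\[
ALG(I)\le\Bigl(1+\frac kq\Bigr)OPT_k(I)+q+1 .
\]
\end{theorem}

\begin{proof}
Let $I$ have $n$ items, so that $n\le k\,OPT_k(I)$. Following~\cite{FL81}, cut
$I$ into at most $q$ groups of $\lceil n/q\rceil$ items, the last possibly
shorter. Round each item up to the largest size in its group. Pack the first
group one item per bin, and let every other group take the places of its
predecessor in an optimal packing. This shows that the rounded instance needs
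at most $(1+\frac kq)OPT_k(I)+1$ bins.

Solve the linear program from the proof of Lemma~\ref{l:sparse}, this time
over all patterns with at most $k$ slots, and round up a basic optimal
solution. The resulting plan has at most $q$ additional bins. Carry it out
with one pile per group, or by Lemma~\ref{l:deal} with $\sigma=k$.
\end{proof}

\subsection{Tight Bounds for Cutting and Head-Only Algorithms}

For two of the classes, the upper and lower bounds now agree up to a factor
that depends only on $k$.

\begin{theorem}\label{t:ktight}
Fix $k$ and $B\ge1$. As $d\to\infty$, the best possible excess of $d$-pile
$B$-bounded space $k$-cardinality constrained algorithms is:
(A)~$\Theta(1/d)$ for cutting algorithms, head-only or max-min, if $k\ge3$;
(B)~$\Theta(1/d^2)$ for dealing head-only algorithms, if $k\ge2$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{t:kup}. The sequences of
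Theorems~\ref{t:cut} and~\ref{t:head} satisfy $OPT_k=OPT$ for $k\ge3$ and
$k\ge2$, respectively, which gives the lower bounds.
\end{proof}

\subsection{A Lower Bound for Dealing Max-Min Algorithms}

For $k=2$ the tail is decisive. Algorithm $MM_2$ is optimal with one
pile~\cite[Theorem~7]{FAY25}, while by Theorem~\ref{t:head} no fixed number of
heads achieves ratio $1$. For $k\ge k_\delta$, on the other hand,
Theorem~\ref{t:main} shows that the tails improve the exponent by at most
$\delta$. Our last theorem shows that the excess decays only polynomially as
soon as $k\ge3$.

\begin{theorem}\label{t:three}
For every $\delta>0$, all sufficiently large $d$, and all $N\ge1$, there is a
sequence $I$ with $OPT(I)=OPT_3(I)\ge N$ such that every $d$-pile dealing
max-min $B$-bounded space algorithm satisfies
\[
ALG(I)\ge(1+d^{-4-\delta})\,OPT_k(I)-2dB\qquad\text{for all }k\ge3 .
\]
\end{theorem}

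\begin{proof}
Apply Lemma~\ref{l:family} with $K=r=2$, $p=\lceil d^{2+\delta/4}\rceil$, and
\[
x_1(v)=(v_1,v_2),\qquad x_2(v)=(v_1,v_2+v_1).
\]
We obtain a $(3,M)$-rigid family $V$ with $|V|=p^{2-o(1)}$ and $M=O(p^2)$.
Thus $2M\le d^{4+\delta}$ for large $d$. Let $I=I(V,N)$.

By Lemma~\ref{l:rigid}(A), the realized words split into at most $(2d)^2$
sequences along each of which both $X_1$ and $X_2$ are monotone. The leading
digits $v_2\in[p]$ and $v_1+v_2\in[2p]$ are then monotone too. Together they
determine $v$, so at least one of them changes from each word to the next.
Each sequence therefore has at most $3p$ words. Hence at most $12d^2p$ bundles
are realized. For large $d$ this is at most $|V|/2$, and
Lemma~\ref{l:rigid}(B) completes the proof.
\end{proof}

\section{Future Work}

For the classic problem we have determined the exponents but not the lower
order factors. Can the factor $\log d$ for cutting, or $\log^3d$ for dealing,
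be removed? For dealing max-min algorithms with $k=3$, where between $2$ and
$4$ does the exponent lie? Finally, our algorithms compute a plan from the
sorted sequence before they start packing. It would be interesting to know
whether a greedy rule in the style of $MM$ can attain the same rates.

\end{document}
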